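# Counting the small clusters of a Block Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Vuren, Cronk and Sanders showed that the number of clusters of an $n$-state Block Markov Chain can be estimated from any trajectory of length $\omega(n)$, provided that each cluster holds a positive fraction of the states. We determine how far this proviso can be relaxed when all transition probabilities are of order $1/n$. The guarantee extends to clusters of size $\Omega(\sqrt n)$, and no further. For arbitrary cluster sizes, down to single states, we find the critical path length of each cluster, including its leading constant. Clusters below their critical length can be deleted with a vanishing effect on the law of the trajectory. Clusters above it are counted by a polynomial-time algorithm that knows none of the parameters.

**Keywords:** Block Markov Chains, number of clusters, small clusters, lower bounds, sparse mixtures.

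**MSC2020:** 62H30, 62M02, 60J10.

## 1 Introduction

An estimate of the number of clusters in a data set can only include those clusters that are large enough to leave a trace. To interpret such an estimate, one must know how small a cluster may be before every method overlooks it.

We study this question for Block Markov Chains (BMCs) [2]. These are Markov chains on $n$ states whose transition probabilities depend only on the clusters of the two states involved. One observes a trajectory $X_0,\dots,X_{\ell_n}$ and wants to know the number of clusters $K$.

Van Vuren, Cronk and Sanders [1] gave an estimator that is consistent when $\ell_n=\omega(n)$, an information quantity $I(\alpha,p)$ is positive, and all clusters have size $\Theta(n)$. They attribute its success on such short paths to this size assumption, and ask how the value of $I(\alpha,p)$ affects the problem [1, Section 3.4.2]. Their method needs large clusters by design: the settings in [1, Theorem 3.3] discard every neighborhood of size $O(n^2/\ell_n)$.

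### 1.1 Main results

We allow arbitrary cluster sizes $m_1,\dots,m_K\ge1$. We keep $K$ fixed and $\ell_n=\omega(n)$, and assume that all transition probabilities are of order $1/n$. Equation (3) assigns to each cluster $k$ a critical path length $nd_k^*$.

- **Lower bound (Theorem 3.1).** When states are assigned to clusters at random, all clusters with $\ell_n\le(1-\varepsilon)nd_k^*$ can be deleted at once, at a cost of $o(1)$ in total variation.
- **Matching algorithm (Theorem 4.1).** With high probability, a polynomial-time algorithm counts all clusters with $\ell_n\ge(1+\varepsilon)nd_k^*$ and does not overestimate $K$.

So $n\max_kd_k^*$ is the sharp threshold for estimating $K$. This has three consequences.

1. The condition $\ell_n=\omega(n)$ remains sufficient exactly when the smallest cluster has size $\Omega(\sqrt n)$ (Corollary 4.2).
2. A path of length $(1+\varepsilon)n\ln n/I$ suffices for all cluster sizes, where $I$ is the quantity of [1] extended to small clusters. The constant $1/I$ cannot be improved in general (Example 5.1).
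3. Comparing clusters in pairs does not give the threshold. Two large clusters can jointly conceal a third for three times as long as pairwise comparisons predict (Example 5.2).

### 1.2 Overview of related literature

**Clustering in BMCs.** Sanders, Proutière and Yun [2] introduced $I(\alpha,p)$ and studied cluster recovery for known $K$. The estimator of [1] combines singular value thresholding with a density-based step adapted from [3]. Both [1] and [2] assume clusters of linear size. We know of no earlier threshold for counting sublinear clusters of a BMC.

**Small communities in random graphs.** Ailon, Chen and Xu [4] recover large communities in the presence of small ones. Tests of a single community against one additional small community are analyzed in [5, 6]. Sharp thresholds for detecting a few vertices of atypical degree appear in [7]. Li and Peel [8] derive eigenvalue conditions under which spectral clustering resolves minority communities that hold a fixed fraction of the vertices. Here there may be several small clusters of unrelated sizes, against a background that is itself clustered and unknown.

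**Sparse mixtures.** Ingster [9] and Donoho and Jin [10] found the detection boundary for one rare component among independent observations with a known null law. See [11, 12] for general laws and [13] for Poisson counts. The role of $\sqrt n$, and the comparison of a rare component's local count with the square root of the total count, come from this literature. Its theorems do not apply to a BMC. The relevant statistics of different states are dependent, and they are defined through the unknown clusters of other states. Moreover, deleting a cluster changes every row of the transition matrix.

**Order estimation.** Reading the number of mixture components from the rank of a joint distribution is the approach of [14, 15]. Landa, Zhang and Kluger [16] rescale rows and columns before estimating the rank of a count matrix. Our Step 3 combines these two ideas, and we show that a particular rescaling attains the detection boundary of every cluster simultaneously. Minimax order estimation for separated Gaussian mixtures is treated in [17]. Our one-sided formulation follows Donoho [18], and Step 1 uses Grothendieck's inequality as in Guédon and Vershynin [19].

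## 2 Preliminaries

### 2.1 BMCs with small clusters

Fix $K$. For each $n$, let $\sigma:[n]\to[K]$ be onto, with clusters $\mathcal V_k=\sigma^{-1}(k)$ of sizes $m_k$. We write the transition matrix of the BMC as
$$P_{x,y}=W^{(n)}_{\sigma(x),\sigma(y)}/n .$$
The chain starts from its stationary distribution $\Pi$.

**Assumption 1.** As $n\to\infty$, $m_k/n\to\alpha_k\in[0,1]$ and $W^{(n)}_{i,j}\to W_{i,j}\in(0,\infty)$ for all $i,j,k$.

Let $\mathcal L=\{k:\alpha_k>0\}$ be the set of *large* clusters. The limiting cluster transition matrix is $p_{i,j}=W_{i,j}\alpha_j$. Let $\pi$ be its stationary distribution, and define the *signature* of cluster $k$ by
$$\lambda_k(i,j)=\pi_iW_{i,k}W_{k,j}\alpha_j .\tag{1}$$
It is positive on $\mathcal L^2$ and zero elsewhere. For vectors that are positive on $\mathcal L^2$, put
$$D(u\|v)=\sum_{e\in\mathcal L^2}\Big(u(e)\ln\frac{u(e)}{v(e)}-u(e)+v(e)\Big).$$

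**Assumption 2.** The signatures are distinct, that is, $I:=\min_{k\ne l}D(\lambda_k\|\lambda_l)>0$.

If all clusters are large, then $\lambda_k(i,j)=\pi_ip_{i,k}p_{k,j}/\alpha_k$, and substitution shows that $I$ is the quantity $I(\alpha,p)$ of [1, 2].

### 2.2 Generating BMCs from other labelings

A labeling $\rho:[n]\to[K]$, not necessarily onto, has cluster fractions $\beta^\rho_k=|\rho^{-1}(k)|/n$. It defines the BMC
$$P^\rho_{x,y}=\frac{W^{(n)}_{\rho(x),\rho(y)}}{nZ_{\rho(x)}(\beta^\rho)},\qquad Z_i(\beta)=\sum_jW^{(n)}_{i,j}\beta_j .\tag{2}$$
Note that $P^\sigma=P$.

### 2.3 Profiles and critical path lengths

Write $d=\ell_n/n$. Given a labeling $\tau$ and a set of times $\mathcal T$, the *profile* of a state $x$ is the array
$$Y_x(i,j)=|\{t\in\mathcal T:\ \tau(X_{t-1})=i,\ X_t=x,\ \tau(X_{t+1})=j\}| .$$
We call $(i,j)$ the *type* of such a visit.

For a probability vector $\theta$ on $[K]$, let
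$$R_k(\theta)=\sum_l\theta_l\ln m_l-2\ln m_k,$$
$$J_k(\theta)=\sum_{e\in\mathcal L^2}\Big(\frac{\lambda_k(e)^2}{\prod_l\lambda_l(e)^{\theta_l}}-2\lambda_k(e)+\sum_l\theta_l\lambda_l(e)\Big).$$
Equation (6) below shows that $J_k(\theta)>0$ when $\theta_k<1$. The *critical path length* of cluster $k$ is $nd_k^*$, where
$$d_k^*=\max\Big\{0,\ \sup_{\theta:\,\theta_k<1}\frac{R_k(\theta)}{J_k(\theta)}\Big\}.\tag{3}$$

The intuition is as follows. With $\tau=\sigma$, a profile from cluster $l$ resembles a vector of independent Poisson variables with mean $d\lambda_l$. So roughly $\exp(g_l(u))$ states of this cluster have a profile near $du$, where
$$g_l(u)=\ln m_l-dD(u\|\lambda_l).\tag{4}$$
Cluster $k$ stands out from the fluctuations of the total count when $2g_k(u)>\max_lg_l(u)$ for some $u$. Equation (3) is the dual form of this condition.

### 2.4 Asymptotic notation

Throughout, $d\to\infty$ and $\varepsilon\in(0,1)$ is fixed. The index $n$ may run through any infinite set of integers, and inequalities are asserted for large $n$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We abbreviate "with probability tending to one" to "whp".

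We write $\ln_+=\max\{\ln,0\}$, $\mathbf 1_k$ for a unit vector, and $|a|$ for the sum of the entries of a nonnegative array. The mass function of independent Poisson variables with mean vector $\mu$ is $\mathrm{Poi}_\mu$. We use multi-index notation for powers and factorials.

## 3 The lower bound

Let $\mathcal H\subset[K]$. We compare two laws of the trajectory. In both, the labels of the states are drawn independently, and the trajectory is then generated by (2).

- Under $\mathbb P_n$, label $k$ has probability $m_k/n$.
- Under $\mathbb Q_n$, label $k$ has probability proportional to $m_k\mathbb 1\{k\notin\mathcal H\}$.

We prove the following in Appendix A.3.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and that $\ell_n=\omega(n)$. If $\ell_n\le(1-\varepsilon)nd_k^*$ for all $k\in\mathcal H$, then $\|\mathbb P_n-\mathbb Q_n\|_{\mathrm{TV}}\to0$.*

Call an estimator *conservative* if, for every sequence of BMCs satisfying Assumptions 1 and 2, it is whp at most the true number of clusters. Every consistent estimator is conservative.

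**Corollary 3.2.** *In the setting of Theorem 3.1, let $\hat K$ be conservative. There are labelings $\rho$ with $|\rho^{-1}(k)|/m_k\to1$ for all $k\in[K]$ such that, under $P^\rho$, $\hat K\le K-|\mathcal H|$ whp.*

The proof of Theorem 3.1 hands the observer a complete labeling. States outside the clusters in $\mathcal H$ show their true label. Every other state shows a false label, drawn so as to fit its profile. The likelihood ratio of this enlarged observation is bounded below by what is essentially a product over states, and that product tends to one.

## 4 The algorithm

Thresholding the singular values of the transition count matrix finds $\operatorname{rank}(p)$, which can be less than $K$ [1, Proposition 3.1]. We threshold another matrix: the joint histogram of the states' profiles in two parts of the trajectory. Its Poisson approximation has rank $K$, whatever the rank of $p$.

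### 4.1 Step 1: A pilot partition

Let $\ell_0=\lceil n\sqrt d\rceil$ and $h=1/\ln d$. Let $\hat N_{x,y}$ count the transitions from $x$ to $y$ in $X_0,\dots,X_{\ell_0}$.

> **Algorithm 1.**
> 1. Among all matrices $\hat M=(\langle u_x,v_y\rangle)_{x,y}$ with $\|u_x\|_2^2,\|v_y\|_2^2\le\ln d$, minimize $\|\hat M-(n^2/\ell_0)\hat N\|_{\mathrm F}^2$ to within an additive error of $1$.
> 2. Embed state $x$ as $\hat X_x=(\hat M_{x,\cdot},\hat M_{\cdot,x})/\sqrt n$. Call $x$ *dense* if at least $hn$ states lie within Euclidean distance $h$ of it.
> 3. Choose as centers a maximal set of dense states at pairwise distances greater than $4h$.
> 4. Let $\tau(x)$ be the center nearest to $x$. If there is no center, let $\tau$ be constant.

This partition only has to approximate the large clusters.

### 4.2 Step 2: Grouping the profiles

Split the times from $\ell_0+2$ onward into two consecutive blocks of length $L=\lfloor(\ell_n-\ell_0-2)/2\rfloor$. Let $Y_x=(Y_x^{(1)},Y_x^{(2)})$ be the profiles of $x$ in these blocks with respect to $\tau$. Put $r=\lceil d^{3/4}\rceil$.

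> **Algorithm 2.** Retain the states with $\|Y_x\|_\infty\le d^2$. Link two retained states if $\|Y_x-Y_y\|_\infty\le8r$. Return the connected components, called *groups*.

This step isolates the clusters that have too few states to produce a large singular value.

### 4.3 Step 3: Singular value thresholding on a histogram

> **Algorithm 3.** For each group $G$, let $\hat F_G(a,b)=|\{x\in G:Y_x=(a,b)\}|$ and
> $$\hat H_G(a,b)=\frac{\hat F_G(a,b)}{(1+\hat F_G(a,a))^{1/4}\,(1+\hat F_G(b,b))^{1/4}} .$$
> Let $\hat K_G$ be the number of singular values of $\hat H_G$ that exceed $\exp(\sqrt d)$. Return $\hat K=\sum_G\max\{1,\hat K_G\}$.

Algorithm 1 solves one semidefinite program, and $\hat H_G$ has at most $n$ nonzero rows and columns. The running time is therefore polynomial.

### 4.4 Consistency result

We prove the following in Appendix A.4.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that $\ell_n=\omega(n)$. Let $\mathcal C\subseteq[K]$ be such that $\ell_n\ge(1+\varepsilon)nd_k^*$ for all $k\in\mathcal C$. Then $|\mathcal C|\le\hat K\le K$ whp.*

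In particular, $\hat K$ is conservative. When $\mathcal C\cup\mathcal H=[K]$, Corollary 3.2 shows that no conservative estimator has a better guarantee.

**Corollary 4.2.** *Let $\ell_n=\omega(n)$, and consider BMCs satisfying Assumptions 1 and 2.*

*(a) If $\ell_n\ge(1+\varepsilon)I^{-1}n\ln(n/\min_km_k^2)$, then $\hat K=K$ whp.*

*(b) Let $\underline m_n\in[n]$. An estimator that is consistent for all such BMCs with $\min_km_k\ge\underline m_n$ exists if and only if $n\ln_+(n/\underline m_n^2)=o(\ell_n)$.*

The condition in (b) holds for every $\ell_n=\omega(n)$ precisely when $\underline m_n=\Omega(\sqrt n)$.

### 4.5 Discussion

**Errors in the pilot partition.** The pilot may mislabel far more states than a small cluster contains. This does not bias the count. For any fixed $\tau$, all states of one true cluster have the same expected profile. Mislabeling thus moves the Poisson components slightly, but does not create new ones.

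**Limitations.** Reference [1] allows zeros in $p$, whereas Assumption 1 requires positive $W$. Forbidden transitions supply a different kind of evidence. For example, if two large clusters alternate deterministically, a single odd return time exposes a state that breaks the alternation. We do not determine the threshold in that case. Our results are also asymptotic, and the algorithm's settings have not been tuned for finite $n$.

## 5 Examples

**Example 5.1 (The constant $1/I$ is attained).** Take $K=2$, $\alpha=(1,0)$, and let both rows of $W$ equal $(1,w)$ with $w\neq1$. Then $\lambda_1=1$ and $\lambda_2=w$, and with $t=\theta_1$,
$$J_2(\theta)=w^{1+t}-(1+t)w+t .$$
For $w=1/2$ we have
$$D(\lambda_2\|\lambda_1)=\tfrac12(1-\ln2)<\ln2-\tfrac12=D(\lambda_1\|\lambda_2).$$
If also $m_2=1$, Lemma A.1(a) gives $d_2^*=\ln(n-1)/I$.

**Example 5.2 (Two clusters conceal a third).** This is a positive analogue of the rank-deficient model in [1, Example 3.2]. Let
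$$W_{i,j}=1+v_iv_j/\sqrt2,\qquad v=(1,-1,0),\qquad m_1=m_2,\qquad m_3\sim n^{2/5}.$$
All states have the same visit rate. On $\mathcal L^2$ we have $\lambda_3\equiv1/4$ and $\sqrt{\lambda_1\lambda_2}\equiv1/8$. By symmetry and the convexity of $J_3$, it suffices to take $\theta=(t/2,t/2,1-t)$ in (3). This gives
$$\frac{d_3^*}{\ln n}\to\max_{0<t\le1}\frac{(3t-2)/5}{2^t-1}=\frac15 .$$

Comparing cluster 3 with cluster 1 alone means taking $\theta=(t,0,1-t)$. Then
$$J_3=\tfrac14\big((1+2^{-1/2})^{-t}+(1-2^{-1/2})^{-t}\big)^2-1,$$
and the maximum is only $1/15$. Both maxima are attained at $t=1$. To check this, note that $(3t-2)/5$ minus the claimed maximum times $J_3$ is concave in $t$, vanishes at $1$, and has positive derivative there.

At the true threshold, the evidence lies at $u=2\lambda_3$, among states visited twice as often as average. There $g_3(u)\approx0.32\ln n$ and $g_1(u)=g_2(u)\approx0.65\ln n$. Cluster 3 is therefore counted through profiles at which it is a vanishing minority.

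## References

1. T. van Vuren, T. Cronk, J. Sanders. Estimating the number of clusters of a Block Markov Chain. arXiv:2407.18287, 2024.
2. J. Sanders, A. Proutière, S.-Y. Yun. Clustering in Block Markov Chains. *Ann. Statist.*, 2020.
3. S.-Y. Yun, A. Proutière. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.
4. N. Ailon, Y. Chen, H. Xu. Breaking the small cluster barrier of graph clustering. *ICML*, 2013.
5. E. Arias-Castro, N. Verzelen. Community detection in dense random networks. *Ann. Statist.*, 2014.
6. J. Jin, Z. T. Ke, P. Turner, A. R. Zhang. Phase transition for detecting a small community in a large network. arXiv:2303.05024, 2023.
7. R. Mukherjee, S. Mukherjee, S. Sen. Detection thresholds for the β-model on sparse graphs. *Ann. Statist.*, 2018.
8. J. Li, L. Peel. Detectability of minority communities in networks. arXiv:2604.18565, 2026.
9. Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
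10. D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
11. T. T. Cai, Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory*, 2014.
12. S. Kotekal. Statistical limits of sparse mixture detection. arXiv:2104.02507, 2021.
13. E. Arias-Castro, M. Wang. The sparse Poisson means model. *Electron. J. Stat.*, 2015.
14. H. Kasahara, K. Shimotsu. Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. R. Stat. Soc. B*, 2014.
15. C. Kwon, E. Mbakop. Estimation of the number of components of nonparametric multivariate finite mixture models. *Ann. Statist.*, 2021.
16. B. Landa, T. T. C. K. Zhang, Y. Kluger. Biwhitening reveals the rank of a count matrix. arXiv:2103.13840, 2021.
17. É. Gassiat, Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.
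18. D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 1988.
19. O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.
20. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A. Remaining proofs

### A.1 Analyzing the critical path lengths

**Lemma A.1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) We have $d_k^*\le\ln_+(n/m_k^2)/I$. If $m_k=1$, then $d_k^*=\max_{l\ne k}\ln m_l/D(\lambda_k\|\lambda_l)$.*

*(b) If $d\le(1-\varepsilon)d_k^*$, then $dJ_k(\theta)-R_k(\theta)\le-cd$ for some $\theta=\theta^{(n)}$.*

*(c) If $d\ge(1+\varepsilon)d_k^*$ and $\ln m_k=o(d)$, then $\limsup d^{-1}\ln m_l<D(\lambda_k\|\lambda_l)$ for all $l\ne k$.*

*(d) If $d\ge(1+\varepsilon)d_k^*$ and $\ln m_k=\Omega(d)$, then there is $u=u^{(n)}$ in a fixed compact subset of $(0,\infty)^{\mathcal L^2}$ such that $2g_k(u)-g_l(u)\ge cd$ for all $l\in[K]$.*

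*Proof.* Write $\theta=(1-t)\mathbf 1_k+t\vartheta$, where $\vartheta$ is a probability vector with $\vartheta_k=0$. Then
$$R_k(\theta)=t\sum_l\vartheta_l\ln m_l-(1+t)\ln m_k=tR_k(\vartheta)-(1-t)\ln m_k.\tag{5}$$
Put $\kappa=\sum_l\vartheta_l\ln(\lambda_k/\lambda_l)$ and $\bar D=\sum_l\vartheta_lD(\lambda_k\|\lambda_l)\ge I$. Expanding the definition gives
$$J_k(\theta)=t\bar D+\sum_e\lambda_k(e)\big(\exp(t\kappa(e))-1-t\kappa(e)\big),$$
and hence
$$t\bar D\le J_k(\theta)\le t\bar D+Ct^2.\tag{6}$$

(a) By (5), $R_k(\theta)\le t\ln(n/m_k^2)$, which gives the first claim. If $m_k=1$, then $R_k/J_k\le\sum_l\vartheta_l\ln m_l/\bar D$, which is at most the stated maximum. Taking $\vartheta=\mathbf 1_l$ and $t\downarrow0$ gives equality.

(b) Choose $\theta$ with $t>0$ and $R_k(\theta)\ge(1+\varepsilon)dJ_k(\theta)$. Let $t_0=\min\{1,\varepsilon I/(2C)\}$, with $C$ from (6). If $t\ge t_0$, then $dJ_k-R_k\le-\varepsilon It_0d$.

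Otherwise replace $t$ by $t_0$. By (5), $R_k/t$ is nondecreasing in $t$, so the new point has $R_k\ge(1+\varepsilon)dt_0\bar D$. By (6), it satisfies $dJ_k-R_k\le-\varepsilon It_0d/2$.

(c) We have $R_k\le dJ_k/(1+\varepsilon)$ for all $\theta$. Take $\vartheta=\mathbf 1_l$ and divide by $td$. Letting $n\to\infty$ and then $t\downarrow0$ gives $\limsup d^{-1}\ln m_l\le D(\lambda_k\|\lambda_l)/(1+\varepsilon)$.

(d) Let $\Phi=dJ_k-R_k$. Again $R_k\le dJ_k/(1+\varepsilon)$, so $\Phi\ge\varepsilon Itd/(1+\varepsilon)$. Since $R_k(\vartheta)\le Cd$, (5) also gives $\Phi\ge(1-t)\ln m_k-Ctd$. Using the second bound for small $t$ and the first otherwise yields $\min\Phi\ge cd$.

Let $\theta^*$ minimize $\Phi$ over the simplex, and put $u=\lambda_k^2/\prod_l\lambda_l^{\theta^*_l}$. First-order optimality gives, for every $l$,
$$
\begin{aligned}
cd&\le\Phi(\theta^*)+\nabla\Phi(\theta^*)\cdot(\mathbf 1_l-\theta^*)\\
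&=\ln\frac{m_k^2}{m_l}+d\sum_{e\in\mathcal L^2}\Big(u+u\ln\frac{\lambda_k^2}{u\lambda_l}-2\lambda_k+\lambda_l\Big)(e)=2g_k(u)-g_l(u).\qquad\square
\end{aligned}
$$

### A.2 Concentration of the profile histogram

This section uses only that $c\le nP_{x,y}\le C$. Its bounds therefore hold uniformly over the chains (2).

These inequalities imply $c\le n\Pi_x\le C$ and, by Doeblin's condition, $\|P^t_{x,\cdot}-\Pi\|_{\mathrm{TV}}\le(1-c)^t$. Let $T$ count the times $t$ in a given set at which $(X_{t-1},X_t,X_{t+1})$ lies in a given subset of $[n]^3$. The covariance of two summands at lag $s\geq2$ is at most $(1-c)^{s-2}$ times the mean of one summand. Hence
$$\operatorname{Var}T\le C\,\mathbb ET,\qquad\mathbb E(\sqrt T-\sqrt{\mathbb ET})^2\le C.\tag{7}$$
The second bound follows from $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$.

Fix a labeling $\tau:[n]\to[K]$. Let $Y_x$ be the profile in one set of times, or the concatenation of the profiles in two disjoint sets. In the latter case, the type of a visit also records its set. The mean $\mathbb EY_x$ depends only on $k=\sigma(x)$. Denote it by $\bar Y_k$, and note that $|\bar Y_k|\le Cd$. For $U\subseteq[K]$, let
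$$\hat F_U(a)=|\{x:\sigma(x)\in U,\ Y_x=a\}|,\qquad F_U(a)=\sum_{k\in U}m_k\mathrm{Poi}_{\bar Y_k}(a).$$

**Lemma A.2.** *For all $U$ and $a$,*
$$\mathbb E\Big(\sqrt{\hat F_U(a)}-\sqrt{F_U(a)}\Big)^2\le C(d+|a|).$$

*Proof.* Call a nonempty set $\mathcal V_k\cap\tau^{-1}(i)$ a *cell*. Because
$$\Big(\sqrt{\textstyle\sum x_i}-\sqrt{\textstyle\sum y_i}\Big)^2\le\sum(\sqrt{x_i}-\sqrt{y_i})^2,\tag{8}$$
it suffices to treat the histogram $\hat F$ of one cell. Suppose that it lies in $\mathcal V_k$ and has $s$ states.

Let $\mathcal G$ be generated by the sequence of visited cells. Given $\mathcal G$, the $X_t$ are independent and uniform on their cells, and the type of every visit is known. Let $T_e$ be the number of visits of type $e$ to our cell, and put $\nu_e=T_e/s$. Then
$$B(a):=\mathbb E[\hat F(a)\mid\mathcal G]=s\prod_e\mathrm{Bin}_{T_e,1/s}(a_e).\tag{9}$$

*Conditional variance.* The Efron–Stein inequality [20] states that a function $f$ of independent variables has $\operatorname{Var}f\le\sum_t\mathbb E(f-f_t)^2$, for any $f_t$ that do not depend on the $t$-th variable. Let $f_t$ be the value of $\hat F(a)$ with visit $t$ deleted. Deleting a visit of type $e$ changes $\hat F(a)$ by at most one, and only if the visited state has profile $a$ or $a+\mathbf 1_e$. Thus, for $s\ge2$,
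$$\operatorname{Var}(\hat F(a)\mid\mathcal G)\le\sum_e\big(a_eB(a)+(a_e+1)B(a+\mathbf 1_e)\big)\le(|a|+2|\nu|)B(a).\tag{10}$$
The last step uses
$$(a_e+1)B(a+\mathbf 1_e)=\frac{T_e-a_e}{s-1}B(a).\tag{11}$$
For $s=1$ the conditional variance is zero. In both cases, $\mathbb E(\sqrt{\hat F(a)}-\sqrt{B(a)})^2\le|a|+Cd$.

*Conditional mean.* Write $\mathrm{Hel}^2(f,g)=\sum_a(\sqrt{f(a)}-\sqrt{g(a)})^2$. For probability distributions, this is subadditive over products and at most the Kullback–Leibler divergence. The divergence of Bernoulli$(q)$ from Poisson$(q)$ is $q+(1-q)\ln(1-q)\le q^2$. By data processing, $\mathrm{Hel}^2(\mathrm{Bin}_{T,q},\mathrm{Poi}_{Tq})\le Tq^2$. A direct computation also gives
$$\mathrm{Hel}^2(\mathrm{Poi}_x,\mathrm{Poi}_y)=2-2\exp\big(-\tfrac12(\sqrt x-\sqrt y)^2\big)\le(\sqrt x-\sqrt y)^2.\tag{12}$$
Since $\mathbb ET_e=s\bar Y_k(e)$, we obtain
$$\mathrm{Hel}^2(B,s\,\mathrm{Poi}_{\bar Y_k})\le2\sum_e\Big(\nu_e+(\sqrt{T_e}-\sqrt{\mathbb ET_e})^2\Big).$$
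By (7), the right-hand side has mean at most $Cd$. Combining the two estimates proves the lemma. $\square$

### A.3 Analyzing the lower bound

#### A.3.1 Proof of Theorem 3.1

Assume $\mathcal H\ne\emptyset$ and put $m=\sum_{k\in\mathcal H}m_k$. By Lemma A.1(a),
$$d\le C\ln n,\qquad m\le K\sqrt n\exp(-Id/2).\tag{13}$$

In this proof we abbreviate $W^{(n)}$ to $W$ and $\ell_n$ to $\ell$. For a probability vector $\beta$, let $\pi(\beta)$ be the stationary distribution of the matrix $(W_{i,j}\beta_j/Z_i(\beta))_{i,j}$. Define
$$w_k(\beta)=\sum_i\frac{\pi_i(\beta)W_{i,k}}{Z_i(\beta)},\qquad\lambda_k^\beta(i,j)=\beta_i\beta_j\frac{w_i(\beta)W_{i,k}W_{k,j}}{Z_i(\beta)Z_k(\beta)} .$$
Then $\pi_k(\beta)=\beta_kw_k(\beta)$ and $|\lambda_k^\beta|=w_k(\beta)$. Under a labeling with fractions $\beta$, a state with label $k$ has stationary probability $w_k(\beta)/n$. Its expected profile over the times $1,\dots,\ell-1$ is $(d-1/n)\lambda_k^\beta$.

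Every row of the above matrix dominates $c\beta$. The matrix thus contracts total variation by a factor $1-c$, and $\pi(\beta)$ is uniformly Lipschitz in $\beta$. So $w_k$ and $Z_k$ are Lipschitz and lie in $[c,C]$. It follows that $\sqrt{\lambda_k^\beta}$ is Lipschitz in $\sqrt\beta$.

Let $\bar\beta_l=m_l\mathbb 1\{l\notin\mathcal H\}/(n-m)$, and mark quantities evaluated at $\bar\beta$ with a bar. Then $\bar\lambda_k\to\lambda_k$, and all ratios $\bar\lambda_k/\bar\lambda_l$ are bounded on $([K]\setminus\mathcal H)^2$. On arrays indexed by this set, define
$$f_k=\mathrm{Poi}_{d\bar\lambda_k},\qquad F_0=\sum_{l\notin\mathcal H}m_lf_l,\qquad F_1=\sum_{k\in\mathcal H}m_kf_k,\qquad\eta=\frac{F_1}{\sqrt{F_0+F_1}} .$$

**Part 1: The deleted clusters lie below the noise level.** For $k\in\mathcal H$, take $\theta$ from Lemma A.1(b), and put $u=\bar\lambda_k^2/\prod_l\bar\lambda_l^{\theta_l}$. This vector is bounded. A sum of nonnegative terms dominates any weighted geometric mean of them, so
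$$\frac{(m_kf_k)^2}{F_0+F_1}\le\frac{(m_kf_k)^2}{\prod_l(m_lf_l)^{\theta_l}}=\exp\big(dJ_k(\theta)-R_k(\theta)+o(d)\big)\mathrm{Poi}_{du}\le\exp(-cd)\,\mathrm{Poi}_{du}.$$
The term $o(d)$ comes from replacing $\bar\lambda$ by $\lambda$, and does not depend on the argument $a$.

By Cauchy–Schwarz against the summable weights $(1+|a|)^{-K^2-1}$, we have $\sum_a(d+|a|)^2\sqrt{\mathrm{Poi}_{du}(a)}\le d^C$. Therefore
$$\sum_a(d+|a|)^2\eta(a)\le\exp(-cd).\tag{14}$$

Define the truncated odds $\chi=(F_1/F_0)\mathbb 1\{F_0+F_1\ge1\}$. Where $F_0+F_1<1$, we have $F_1\le\eta$. Elsewhere $F_1/(F_0+F_1)\le\eta\le1/2$. Consequently,
$$\chi\le2\eta,\qquad\chi\sqrt{F_0}\le2\eta,\qquad0\le m-\sum_aF_0(a)\chi(a)\le\sum_a\eta(a).\tag{15}$$

**Part 2: A typical event.** Let $\tilde{\mathbb Q}$ be the joint law of the labeling $\tau$ and the trajectory $X$ under $\mathbb Q_n$. Take profiles with respect to $\tau$ over the times $1,\dots,\ell-1$. Let $\hat F$ be their histogram, and put $\xi=\sqrt{\hat F}-\sqrt{F_0}$.

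Given $\tau$, Lemma A.2 compares $\hat F$ with $\sum_ln\beta_l\mathrm{Poi}_{(d-1/n)\lambda_l^\beta}$, where $\beta=\beta^\tau$. By (8), (12), the Lipschitz property and $m^2\le n$, the quantity $\mathrm{Hel}^2$ between this mixture and $F_0$ is at most
$$Cd\Big(1+n\sum_l\big(\sqrt{\beta_l}-\sqrt{\bar\beta_l}\big)^2\Big).$$
Each $n\beta_l$ is binomial with mean $n\bar\beta_l$, so this bound has mean at most $Cd$. Hence $\mathbb E\,\xi(a)^2\le C(d+|a|)$.

Write $\chi_x=\chi(Y_x)$. From $\hat F=(\sqrt{F_0}+\xi)^2$ and (15),
$$
\begin{aligned}
\Big|\sum_x\chi_x-m\Big|&\le\sum_a(1+4|\xi|+2\xi^2)\eta,\\
\sum_x(1+|Y_x|)\chi_x^2&\le8\sum_a(1+|a|)(1+\xi^2)\eta^2,\\
\sum_x(1+|Y_x|)\chi_x&\le2\sum_a(1+|a|)(F_1+2\xi^2\eta).
\end{aligned}
$$
By (14), the first two bounds have mean at most $\exp(-cd)$, and the third has mean at most $Cdm$. Markov's inequality shows that whp
$$\Big|\sum_x\chi_x-m\Big|+\sum_x(1+|Y_x|)\chi_x^2\le\exp(-cd),\qquad\sum_x(1+|Y_x|)\chi_x\le d^2m.\tag{16}$$

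Let $T_i=|\{t<\ell:\tau(X_t)=i\}|$. By Chebyshev's inequality, (7) and Markov's inequality, also whp
$$\|\beta^\tau-\bar\beta\|_1\le\frac d{\sqrt n},\qquad\max_i|T_i-\ell\bar\pi_i|\le Cd^2\sqrt n,\qquad|\{t:X_t=X_{t+1}\}|\le d^2.\tag{17}$$
From now on, fix a pair $(\tau,X)$ satisfying (16) and (17). All error terms below are uniform over such pairs.

**Part 3: Admissible sets.** Call $S\subseteq[n]$ *admissible* if

- $X_0,X_\ell\notin S$;
- no $t$ has both $X_t\in S$ and $X_{t+1}\in S$; and
- $v(S):=\sum_{x\in S}(1+|Y_x|)\le\sqrt n/d^3$.

Consider the random set that contains each $x$ independently with probability $\chi_x/(1+\chi_x)$. It fails to be admissible with probability at most
$$(2+d^2)\max_x\chi_x+\sum_{t<\ell}\chi_{X_t}\chi_{X_{t+1}}+\frac{d^3}{\sqrt n}\sum_x(1+|Y_x|)\chi_x .$$
Here the first term covers the endpoints and the self-transitions. The middle term is at most $2\sum_x(1+|Y_x|)\chi_x^2$. So the total is $o(1)$ by (13) and (16). Using (16) once more,
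$$\sum_{S\text{ admissible}}\ \prod_{x\in S}\chi_x=(1-o(1))\prod_x(1+\chi_x)=\exp(m+o(1)).\tag{18}$$

**Part 4: Changing the labels on an admissible set.** Let $S$ be admissible. Let $\rho$ agree with $\tau$ outside $S$ and take values in $\mathcal H$ on $S$. Write $P^\rho(X)$ for the probability of the path $X$. We claim that
$$\frac{P^\rho(X)}{P^\tau(X)}=(1+o(1))\prod_{x\in S}\frac{f_{\rho(x)}(Y_x)}{f_{\tau(x)}(Y_x)} .\tag{19}$$

Put $z_i^\rho=\ln(Z_i(\beta^\rho)/\bar Z_i)$, which is $O(d/\sqrt n)$. Then
$$P^\rho(X)=\frac{w_{\rho(X_0)}(\beta^\rho)}{n^{\ell+1}}\cdot\prod_{t<\ell}\frac{W_{\rho(X_t),\rho(X_{t+1})}}{\bar Z_{\rho(X_t)}}\cdot\exp\Big(-\sum_{t<\ell}z^\rho_{\rho(X_t)}\Big),$$
and likewise for $\tau$. We compare the three factors in turn.

The ratio of the first factors is $1+O(|S|/n)$. In the ratio of the second factors, a visit of type $e$ to $x\in S$ contributes exactly $\bar\lambda_{\rho(x)}(e)/\bar\lambda_{\tau(x)}(e)$, because the states before and after it lie outside $S$. All other terms cancel.

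The logarithm of the ratio of the third factors is
$$\sum_iT_i(z_i^\tau-z_i^\rho)+O\big(v(S)d/\sqrt n\big).$$
The mean value theorem gives
$$z_i^\tau-z_i^\rho=\frac1n\sum_{x\in S}\frac{W_{i,\tau(x)}-W_{i,\rho(x)}}{\bar Z_i}+O\Big(\frac{|S|d}{n^{3/2}}\Big).$$
By (17), the logarithm therefore equals
$$d\sum_{x\in S}(\bar w_{\tau(x)}-\bar w_{\rho(x)})+O\big(v(S)d^2/\sqrt n\big).$$
The error is $O(1/d)$. Since $\bar w_k=|\bar\lambda_k|$, the main term supplies the normalizing factors of the Poisson laws. This proves (19).

**Part 5: False labels.** Draw $(\rho,X)$ as under $\mathbb P_n$, and let $S=\rho^{-1}(\mathcal H)$. Construct a new labeling that agrees with $\rho$ outside $S$, as follows. If no transition has both ends in $S$, compute the profiles $Y_x$, $x\in S$, with respect to $\rho$. Then give each $x\in S$, independently, the label $l\notin\mathcal H$ with probability
$$m_lf_l(Y_x)/F_0(Y_x).$$
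This relabeling leaves these profiles unchanged. If some transition has both ends in $S$, give $S$ arbitrary labels outside $\mathcal H$. Let $\tilde{\mathbb P}$ be the joint law of the new labeling and $X$.

For $\rho$ as in Part 4, the prior probability of $\rho$ under $\mathbb P_n$, divided by that of $\tau$ under $\mathbb Q_n$, is
$$(1-m/n)^n\prod_{x\in S}\frac{m_{\rho(x)}}{m_{\tau(x)}}.$$
Keep only admissible sets in the sum that defines $\tilde{\mathbb P}(\tau,X)$, and apply (19):
$$\frac{\tilde{\mathbb P}(\tau,X)}{\tilde{\mathbb Q}(\tau,X)}\ge(1-o(1))\Big(1-\frac mn\Big)^n\sum_{S\text{ admissible}}\ \prod_{x\in S}\frac{F_1(Y_x)}{F_0(Y_x)}\ge1-o(1).$$
The last step uses $F_1/F_0\ge\chi$, equation (18), and $m^2=o(n)$.

This inequality holds on an event of $\tilde{\mathbb Q}$-probability $1-o(1)$. Hence $\|\tilde{\mathbb P}-\tilde{\mathbb Q}\|_{\mathrm{TV}}=\sum(\tilde{\mathbb Q}-\tilde{\mathbb P})_+\to0$. The trajectory marginals of these laws are $\mathbb P_n$ and $\mathbb Q_n$, which proves the theorem. $\square$

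#### A.3.2 Proof of Corollary 3.2

Consider any sequence of labelings that avoid $\mathcal H$ and satisfy the first inequality in (17). Along every subsequence with a constant set of nonempty clusters, the chains (2) satisfy Assumptions 1 and 2 and have at most $K-|\mathcal H|$ clusters. Applying conservativeness to the worst such labelings gives $\mathbb Q_n[\hat K>K-|\mathcal H|]\to0$. By Theorem 3.1, the same holds under $\mathbb P_n$.

Fix $\zeta\in(0,1)$. Under $\mathbb P_n$, the event that all cluster sizes lie within a factor $1\pm\zeta$ of the $m_k$ has probability bounded away from zero. Indeed, we may pass to a subsequence along which each $m_k$ is constant or diverges. Sizes of the first kind converge to independent Poisson variables, and the others obey the law of large numbers.

So there are labelings in this event under which $\hat K\le K-|\mathcal H|$ whp. Now let $\zeta\downarrow0$ sufficiently slowly. $\square$

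### A.4 Analyzing Algorithms 1–3

#### A.4.1 The pilot partition

**Lemma A.3.** *Whp, Algorithm 1 has at most $K$ centers, and they can be given distinct names in $[K]$ so that $\tau(x)=\sigma(x)$ for all but $o(n)$ states.*

*Proof.* Fix $u,v\in\{\pm1\}^n$ and condition on the sequence of visited clusters. The $X_t$ are then independent, and changing one of them changes $u^\intercal\hat Nv$ by at most $4$. By the bounded differences inequality [20], $u^\intercal\hat Nv$ exceeds its conditional mean by $s$ with probability at most $\exp(-s^2/(8\ell_0+8))$.

The conditional mean differs from the mean by at most $\sum_{i,j}|T_{i,j}-\mathbb ET_{i,j}|$, where $T_{i,j}$ counts the transitions from cluster $i$ to cluster $j$. By (7), this is $O_{\mathbb P}(\sqrt{\ell_0})$. A union bound over the $4^n$ pairs gives
$$\max_{u,v}u^\intercal(\hat N-\mathbb E\hat N)v=O_{\mathbb P}(\sqrt{n\ell_0}).$$

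Grothendieck's inequality (see [19]) states that
$$\Big|\sum_{x,y}A_{x,y}\langle u_x,v_y\rangle\Big|\le2\max_{u,v\in\{\pm1\}^n}u^\intercal Av$$
for every real matrix $A$ and all vectors $u_x,v_y$ of norm at most one. The matrix $M=(n^2/\ell_0)\mathbb E\hat N$ has bounded entries and is constant on $K^2$ blocks, so it is feasible in line 1. Comparing its objective value with that of $\hat M$ gives
$$\|\hat M-M\|_{\mathrm F}^2\le1+2\big\langle(n^2/\ell_0)\hat N-M,\ \hat M-M\big\rangle=O_{\mathbb P}(n^2d^{-1/4}\ln d).$$

Let $\bar X_k$ be the embedding of cluster $k$ computed from $M$. Call $x$ *good* if $\|\hat X_x-\bar X_{\sigma(x)}\|_2\le h/2$. By the last display, whp all but $nd^{-1/5}=o(hn)$ states are good.

The points $\bar X_k$ are at pairwise distance at least $c$. To see this, note that the blocks of $M$ converge to $w_iW_{i,j}$, where $w_k=\sum_i\pi_iW_{i,k}>0$. Suppose that $\|\bar X_k-\bar X_l\|_2\to0$. The columns give $W_{i,k}=W_{i,l}$ for $i\in\mathcal L$, and so $w_k=w_l$. The rows then give $W_{k,j}=W_{l,j}$ for $j\in\mathcal L$. Hence $\lambda_k=\lambda_l$, and $k=l$.

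Every dense state is within $h$ of a good state, and thus within $3h/2$ of a unique $\bar X_k$. Name each center after this $k$. The names are distinct, because centers are more than $4h$ apart.

If $k\in\mathcal L$, the good states of $\mathcal V_k$ are dense. By maximality, each is within $4h$ of a center, and by separation that center is named $k$. These states therefore receive label $k$. The small clusters hold only $o(n)$ states, which completes the proof. $\square$

Given $X_0,\dots,X_{\ell_0}$, the law of $X_{\ell_0+1},\dots,X_{\ell_n}$ is at most $C$ times its stationary law, because $P_{x,y}\le C\Pi_y$. It therefore suffices to analyze Algorithms 2 and 3 for a stationary trajectory and an arbitrary deterministic sequence of labelings $\tau:[n]\to[K]$ that agree with $\sigma$ outside $o(n)$ states. Unused labels only add zero coordinates to the profiles.

For $x\in\mathcal V_k$, both $Y_x^{(1)}$ and $Y_x^{(2)}$ then have mean
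$$\mu_k(i,j)=L\sum_{y:\tau(y)=i}\Pi_yP_{y,x}\sum_{z:\tau(z)=j}P_{x,z}=\frac d2\big(\lambda_k(i,j)+o(1)\big).\tag{20}$$

By passing to subsequences, we may also assume that each cluster has either $\ln m_k=o(d)$ or $\ln m_k=\Omega(d)$. Call the clusters of the first kind *tiny*. Let $\mathcal B=\{a\in\mathbb N_0^{[K]^2}:\|a\|_\infty\le d^2\}$, so that $|\mathcal B|\le d^C$.

#### A.4.2 The geometry of the groups

**Lemma A.4.** *Whp, every cluster has a retained state, and all its retained states lie in one group. Moreover, whp no tiny cluster in $\mathcal C$ shares its group with another cluster.*

*Proof.* Any fixed state is retained whp, by Markov's inequality.

We use the cells and notation from the proof of Lemma A.2. By (7), $\operatorname{Var}\nu_e\le Cd=o(r^2)$. So whp every cell of every cluster $k$ satisfies $\|\nu-(\mu_k,\mu_k)\|_\infty\le r$. Condition on $\mathcal G$ and assume this event.

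*Clusters are not split.* Fix a cell and a profile $y\in\mathcal B^2$ with $B(y)>0$ and $|y_e-\nu_e|\ge3r$ for some $e$. Such a profile can exist only if $s\ge2$. Let $y'\in\mathcal B^2$ result from moving $y_e$ by $r$ toward $\nu_e$.

The factor $(T_e-j)/(s-1)$ in (11) is at most $\nu_e$ for $j\ge\nu_e$, and at least $\nu_e$ for $j\le\nu_e$. Each of the $r$ unit steps from $y$ to $y'$ therefore multiplies $B$ by at least $1+cr/d$. Hence $B(y')\ge\exp(c\sqrt d)B(y)$. By Markov's inequality, Chebyshev's inequality and (10),
$$\mathbb P[\hat F(y)>0,\ \hat F(y')=0\mid\mathcal G]\le\min\Big\{B(y),\frac{Cd^2}{B(y')}\Big\}\le Cd\exp(-c\sqrt d/2).$$

A union bound shows that whp $y'$ is occupied whenever $y$ is, for all such pairs and all cells. Repeating the move links every retained state of $\mathcal V_k$ to a state within $4r$ of $(\mu_k,\mu_k)$. Any two of the latter states are linked.

*Tiny clusters in $\mathcal C$ are isolated.* By Chernoff's bound, a binomial variable with mean $\nu$ equals $j$ with probability at most $\exp(-j\ln(j/\nu)+j-\nu)$. Let $k\in\mathcal C$ be tiny, and put
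$$\mathcal O_\zeta=\{y:\|2y/d-(\lambda_k,\lambda_k)\|_\infty\le\zeta\}.$$
For fixed $\zeta>0$, equations (9) and (20) show that a state of $\mathcal V_k$ has any given profile outside $\mathcal O_\zeta$ with probability at most $\exp(-c_\zeta d)$. Since $m_k|\mathcal B|^2=\exp(o(d))$, whp all retained profiles of $\mathcal V_k$ lie in $\mathcal O_\zeta$.

For $l\ne k$, apply the same bound to the coordinates in $\mathcal L^2$ of both blocks. A state of $\mathcal V_l$ has any given profile in $\mathcal O_{2\zeta}$ with probability at most
$$\exp\big(-d(D(\lambda_k\|\lambda_l)-C\zeta-o(1))\big),$$
provided that $\zeta$ is small. By Lemma A.1(c), for sufficiently small $\zeta$, whp no state outside $\mathcal V_k$ has its profile in $\mathcal O_{2\zeta}$. Finally, $\zeta d/2>8r$, so no link leaves $\mathcal V_k$. $\square$

#### A.4.3 Proof of Theorem 4.1

Put $f_k=\mathrm{Poi}_{\mu_k}$, so that $F_U(a,b)=\sum_{k\in U}m_kf_k(a)f_k(b)$. By Lemma A.2 and a union bound, there is $\Lambda=d^{C}$ such that whp
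$$\Big|\sqrt{\hat F_U(a,b)}-\sqrt{F_U(a,b)}\Big|\le\Lambda\qquad\text{for all }U\subseteq[K]\text{ and }a,b\in\mathcal B.\tag{21}$$
Assume this event and that of Lemma A.4. Each group $G$ then consists of the retained states of some nonempty set $U$ of clusters, and these sets partition $[K]$. Also, $\hat F_G=\hat F_U$ on $\mathcal B^2$. It suffices to show that
$$|U\cap\mathcal C|\le\max\{1,\hat K_G\}\le|U|.$$

**No overestimation.** Let $\hat s(a)=(1+\hat F_U(a,a))^{1/4}$, and define $H(a,b)=F_U(a,b)/(\hat s(a)\hat s(b))$ on $\mathcal B^2$. This matrix has rank at most $|U|$.

By (21), $\sqrt{F_U(a,a)}\le2\Lambda\hat s(a)^2$. Cauchy–Schwarz then gives
$$\sqrt{F_U(a,b)}\le\big(F_U(a,a)F_U(b,b)\big)^{1/4}\le2\Lambda\hat s(a)\hat s(b).$$
Using (21) again,
$$|\hat F_U(a,b)-F_U(a,b)|\le2\Lambda\sqrt{F_U(a,b)}+\Lambda^2\le5\Lambda^2\hat s(a)\hat s(b).$$
In spectral norm, therefore,
$$\|\hat H_G-H\|\le5\Lambda^2|\mathcal B|\le d^C<\exp(\sqrt d).\tag{22}$$
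By Weyl's inequality, $\hat K_G\le|U|$.

**No underestimation.** If $U$ contains a tiny cluster of $\mathcal C$, then $|U|=1$ and there is nothing to prove. Otherwise, we construct for each $k\in U\cap\mathcal C$ a test vector that annihilates all other clusters, as in Prony's method.

Take $u$ from Lemma A.1(d). Let $a_k=\lfloor du/2\rfloor$ on $\mathcal L^2$, and $a_k=0$ elsewhere. For each $l\ne k$, choose $e_l\in\mathcal L^2$ with $\lambda_l(e_l)\ne\lambda_k(e_l)$, and expand the polynomial
$$\psi(z)=\prod_{l\ne k}\frac{z(e_l)-\mu_l(e_l)}{\mu_k(e_l)-\mu_l(e_l)}=\sum_b\gamma_b\,(z/d)^b .$$
The multi-indices $b$ are supported on $\mathcal L^2$ and satisfy $|b|<K$. The coefficients $\gamma_b$ are bounded, by (20). Define
$$\phi_k(a_k+b)=\gamma_b\,d^{-|b|}\frac{(a_k+b)!}{a_k!},$$
and let $\phi_k$ vanish elsewhere. This vector is supported in $\mathcal B$. It has $O(1)$ nonzero entries, each of size $O(1)$. Since $f_l(a+b)=f_l(a)\mu_l^b\,a!/(a+b)!$, we have the exact identity
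$$\langle\phi_k,f_l\rangle=f_l(a_k)\psi(\mu_l)=f_k(a_k)\mathbb 1\{l=k\}.$$
The vectors $v_k(a)=\hat s(a)\phi_k(a)/(\sqrt{m_k}f_k(a_k))$ thus satisfy
$$v_k^\intercal Hv_{k'}=\mathbb 1\{k=k'\}\qquad\text{for }k,k'\in U\cap\mathcal C.\tag{23}$$

On the support of $\phi_k$ and at $a_k$, Stirling's formula and (20) give $m_lf_l(a)^2=\exp(g_l(u)+o(d))$ for every $l$. Moreover, $\hat s(a)^2\le1+\Lambda+\sqrt{F_U(a,a)}$ by (21). Hence
$$\|v_k\|_2^2\le\exp\Big(\tfrac12\max\{0,\max_lg_l(u)\}-g_k(u)+o(d)\Big)\le\exp(-cd).$$
The last step is Lemma A.1(d), whose case $l=k$ also gives $g_k(u)\ge cd$.

Let $V$ be the matrix with the $j=|U\cap\mathcal C|$ columns $v_k$, and suppose that $j\ge1$. By (23), $V^\intercal HV$ is the identity. So the $j$-th singular value of $H$ is at least $\|V\|^{-2}\ge\exp(cd)/K$. By (22) and Weyl's inequality, the $j$-th singular value of $\hat H_G$ exceeds $\exp(\sqrt d)$. Thus $\hat K_G\ge j$, and summing over the groups proves the theorem. $\square$

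#### A.4.4 Proof of Corollary 4.2

Part (a), and sufficiency in part (b), follow from Theorem 4.1 and Lemma A.1(a).

For necessity, suppose that $\ln(n/\underline m_n^2)\ge cd$ along a subsequence. Take the BMC of Example 5.1 with $m_2=2\underline m_n$. Choosing $t=1$ gives
$$d_2^*\ge\frac{\ln(m_1/m_2^2)}{(w-1)^2}\ge2d,$$
provided that the constant $w\ne1$ is close enough to $1$. So Theorem 3.1 applies with $\mathcal H=\{2\}$.

Here $\mathbb Q_n$ is the law of the BMC with one cluster, on which a consistent estimator returns $1$ whp. By the proof of Corollary 3.2, it then also returns $1$ whp on a sequence of BMCs with two clusters, the smaller of size $(2+o(1))\underline m_n$. This contradicts consistency. $\square$
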